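# A Polynomial Gap to the Oracle in Local Variable Selection with Rough Nuisance Coefficients and Unknown Design

Claude

*Autonomous unpublished manuscript*

### 0.1. Model

Let $(s_i,x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed. The location $s_i$ has density $f$ on $D=[0,1]^2$, the covariate vector is $x_i=(1,x_{i1},\dots,x_{ip})'$ with $p$ fixed, and

$$y_i=x_i'\beta(s_i)+\varepsilon_i,\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2)\text{ independent of }(s_i,x_i),\quad\sigma>0. \tag{1}$$

The surface of interest is $\beta_p$. The intercept $\beta_0$ and the slopes $\beta_1,\dots,\beta_{p-1}$ are nuisance surfaces. Those relevant at $s$ are indexed by

$$A(s)=\{0\}\cup\{1\le j<p:\beta_j(s)\ne0\}.$$

For $2\le k\le p$ and $0<\alpha\le2/3$, let $\Theta_k$ be the set of models $\theta$ that satisfy the following conditions.

- **(C.1)** $1/2\le f\le2$.
- **(C.2)** $|x_{ij}|\le1$, and every eigenvalue of $\Psi(s)=\mathrm E(x_ix_i'\mid s_i=s)$ is at least $\lambda_0$. Here $\lambda_0>0$ is fixed and no larger than the number $\lambda_p$ in (6).
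- **(C.3)** $\beta_p$ has $C^2$ norm at most one, and each nuisance surface has $\alpha$-Hölder norm at most one.
- **(C.4)** $|A(s)|\le k$ at every $s\in D$.

The distribution of $(s_i,x_i)$ is otherwise unknown. By an *oracle* we mean a procedure that is given $A(s_1),\dots,A(s_n)$ along with the data.

Brooks (n.d.) and Brooks et al. (2014) study a penalized locally linear fit when all the surfaces are twice differentiable. Their conclusions are convergence at rate $n^{-1/3}$, consistent local selection, and the oracle property, meaning that nothing is lost by not knowing the locally relevant covariates. We ask how far these conclusions extend to rougher nuisance surfaces, by any method. Such surfaces occur in the simulations of Brooks et al. (2014), where the coefficients are Gaussian fields with exponential covariance.

The answer involves the exponents

$$r_m=\frac{m+1}{3+2m/\alpha},\qquad r^*=\max\left\{r_p,\ \frac{k+1}{5+2k/\alpha}\right\}. \tag{2}$$

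At $\alpha=2/3$ every $r_m$ equals $1/3$. For $\alpha<2/3$, $r_m$ decreases strictly to $\alpha/2$ as $m$ grows, so $r^*<r_k$ whenever $k<p$. Moreover, $r^*=r_p$ exactly when

$$\alpha\ge\frac{2(p-k)}{5p-3k+2}. \tag{3}$$

Condition (3) holds for all $k$ and $p$ if $\alpha\ge2/5$. Under (C.1)–(C.4) we prove the following.

1. An oracle attains the rate $n^{-r_k}$. Without it the minimax rate is no faster than $n^{-r^*}$, and under (3) it is exactly $n^{-r_p}$. In that range, one nuisance slope at each location is as harmful as all $p-1$ slopes everywhere.
2. Consistent selection at each fixed location is possible for every $\alpha$.
3. Let $\alpha<2/3$ and $k<p$. For every estimator there is one fixed model under which, along a subsequence of sample sizes, it is polynomially slower than the oracle outside an arbitrarily small fraction of the domain.

At $\alpha=2/3$ the rate $n^{-1/3}$ is attained without an oracle, and it is optimal even when the nuisance surfaces are known (Stone, 1980). So for $k<p$, the exact smoothness threshold for matching the oracle's rate is $2/3$.

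The closest work on rates concerns a smooth treatment effect with a rough baseline, which corresponds to $p=1$. The exponent $r_1$ and the threshold $2/3$ agree with the formulas of Gao and Han (2020), and of Kennedy et al. (2024) with no propensity smoothness. Hou and Li (2026) treat rough designs in that problem. With $p=1$, however, there are no nuisance slopes to select.

Other limits on oracle behavior are known. Leeb and Pötscher (2008) show that sparse estimators in linear regression have poor maximal risk, but there ordinary least squares retains the oracle's rate. Bradic et al. (2019) find a gap between known and unknown support with a growing number of regressors. The gap found here applies to every estimator, needs only three covariates, and occurs at a fixed parameter.

Our lower bounds use discrete covariates for which $f$ and $\Psi$ are continuous but have no prescribed modulus of continuity. Ignorance of the design is essential: if $\Psi$ were known, one could smooth the last coordinate of $\Psi(s_i)^{-1}x_iy_i$. The results do not contradict Brooks et al. (2014), who assume smooth coefficients and a differentiable $\Psi$. When (3) fails, we place the minimax exponent between $r_p$ and $r^*$ but do not determine it.

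### 0.2. Estimation

We apply a locally linear fit to contrasts that cancel the nuisance terms. Contrasts among unusually close observations are an established device; see Gao and Han (2020) and Dobriban et al. (2026).

Let $m\in\{k,p\}$, $\delta=n^{-r_m}$ and $H=\delta^{1/2}$. Given $s$, let $R\subset D$ be the square of side $H$ whose lower left corner is the coordinatewise minimum of $s$ and $(1-H,1-H)$. Divide each side of $R$ into $4\lceil H\delta^{-1/\alpha}\rceil$ equal parts. The resulting cells have side $h\asymp\delta^{1/\alpha}$, and $nh^2\le1/16$ because $r_m\ge\alpha/2$.

Call a cell $Q$ *full* if it contains at least $m+1$ observations. In a full cell, take the $m+1$ observations with the smallest indices. Let $t_Q$ be the location of the first, let $X_Q$ be their covariate matrix, and let $Y_Q$ be their response vector. Choose an $m$-element set $A_Q$, depending on the data only through the locations, such that

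$$A(t_Q)\subseteq A_Q\subseteq\{0,\dots,p-1\}.$$

Let $e_Q$ be a unit vector, chosen measurably from $X_Q$, that is orthogonal to the columns indexed by $A_Q$. Put $\tilde y_Q=e_Q'Y_Q$, and let $\tilde x_Q$ be the inner product of $e_Q$ with column $p$. With $z(t)=(1,(t-s)'/H)'$ and sums over full cells, define

$$\Gamma=\sum_Q\tilde x_Q^2\,z(t_Q)z(t_Q)',\qquad \hat\zeta=\Gamma^{-1}\sum_Q\tilde x_Q\,z(t_Q)\,\tilde y_Q. \tag{4}$$

The estimate $\hat\beta^{(m)}(s)$ is the first coordinate of $\hat\zeta$ truncated to $[-1,1]$, or zero if $\Gamma$ is singular. An oracle can compute $\hat\beta^{(k)}$. The estimate $\hat\beta^{(p)}$ needs only the data.

## 1. Asymptotics

The positive constants $c$ and $C$ may change from line to line, but do not depend on $n$, $s$ or $\theta$. All squares are parallel to the axes.

### 1.1. Consistency

**Theorem 1.1.** *Let $2\le k\le p$ and $0<\alpha\le2/3$. For all large $n$ and every $s\in D$,*

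$$\sup_{\theta\in\Theta_m}\mathrm E_\theta\{\hat\beta^{(m)}(s)-\beta_p(s)\}^2\le Cn^{-2r_m}\qquad(m=k,p),$$

$$\inf_T\sup_{\theta\in\Theta_k}\mathrm E_\theta\{T-\beta_p(s)\}^2\ge cn^{-2r^*},$$

*where $T$ ranges over functions of the data alone. Under (3), the minimax risks over $\Theta_k$ and over $\Theta_p$ are therefore both of order $n^{-2r_p}$.*

*Proof.* For the upper bound we count full cells. For the lower bound we construct locally sparse priors under which groups of at most $p$ nearby observations say very little about $\beta_p$.

*Upper bound.* Put $\zeta=(\beta_p(s),H\nabla\beta_p(s)')'$. Replacing $\beta(s_i)$ by $\beta(t_Q)$ within a cell, and then expanding $\beta_p$ about $s$, gives

$$\tilde y_Q=\tilde x_Qz(t_Q)'\zeta+\rho_Q+\tilde\varepsilon_Q,\qquad|\rho_Q|\le C(h^\alpha+H^2)\le C\delta. \tag{5}$$

Given the locations and covariates, the $\tilde\varepsilon_Q$ are independent $\mathcal N(0,\sigma^2)$.

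Let $V_Q$ be the determinant of the columns $A_Q\cup\{p\}$ of $X_Q$. Hadamard's inequality gives $|V_Q|\le C|\tilde x_Q|$. Given the locations, the rows are independent and $V_Q$ is linear in each. Applying (C.2) one row at a time shows that $V_Q^2$ has conditional mean at least $\lambda_0^{m+1}(m+1)!$. Hence, given the locations, the variables $\tilde x_Q^2$ are independent and bounded, with means at least $c$.

Since $nh^2\le1/16$, a cell is full with probability of order $(nh^2)^{m+1}$. The expected number of full cells is thus of order

$$N=nH^2(nh^2)^m\asymp\delta^{-2}.$$

The same holds within each of three fixed corner squares of $R$ of side $H/4$. Increasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983), so each number of full cells has variance at most its mean. Apply Chebyshev's inequality to these numbers, and then again conditionally on the locations. With probability at least $1-C/N$, the sum of $\tilde x_Q^2$ over each of the three corner squares is at least $cN$.

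No line meets all three corner squares. By compactness, for every unit vector $v$ we have $|v'z(t)|\ge c$ throughout one of them. So on the preceding event $\Gamma\succeq cNI$, and by (5) the conditional mean squared error is at most $(\sigma^2+\sum_Q\rho_Q^2)/(cN)$. Off that event the squared error is at most four. Taking expectations gives $C(N^{-1}+\delta^2)\le C\delta^2$.

*The submodel for the lower bound.* For *levels* $a=0,\dots,p$, put

$$u_a=a/p,\qquad v_a=(1,u_a,\dots,u_a^p)',\qquad\lambda_p=\frac{\lambda_{\min}\left(\sum_av_av_a'\right)}{2(p+1)}>0. \tag{6}$$

Given continuous weights $F_0,\dots,F_p:D\to[1/2,1]$, let $(s_i,a_i)$ have density proportional to $F_a(s)$, and set $x_i=v_{a_i}$. Then (C.1) and (C.2) hold, and $f$ and $\Psi$ are continuous. We write $\theta=(F,\beta)$.

Aronow and Lopatto (2026) bound the risk of variance estimation by matching density-weighted moments under a common law for the design, and then comparing connected groups of observations. We follow that outline. The additional difficulty is (C.4), since a sum of overlapping sparse perturbations need not be sparse. The next lemma overcomes it.

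**Lemma 1.** *Let $d\ge1$ be an integer and $0<\eta\le1/4$. There are $\tau\in(0,1]$, $L<\infty$, and laws $\Pi_t$, $0\le t\le\tau$, for a pair of continuous fields $W,B:\mathbb R^2\to\mathbb R^{p+1}$, with the following properties.*

1. *$1-\eta\le W_a\le1$, and the law of $W$ does not depend on $t$.*
2. *$B_p\equiv t$. Each $B_j$ is bounded by one and has Lipschitz constant at most three. At each point, at most $k-1$ of $B_1,\dots,B_{p-1}$ are nonzero.*
3. *$W=\mathbf 1$ and $B_0=\dots=B_{p-1}=0$ outside a closed set that covers at most a fraction $\eta$ of any square of side at least $L$.*
4. *The restrictions of $(W,B)$ to sets at pairwise distance greater than $L$ are mutually independent.*
5. *For any points $\xi_i$, levels $a_i$ and integers $d_i\ge0$, the moment*
$$\mathrm E_{\Pi_t}\prod_{i=1}^mW_{a_i}(\xi_i)\{v_{a_i}'B(\xi_i)\}^{d_i} \tag{7}$$
*does not depend on $t$, provided that either $m\le k$ and $\sum d_i\le d$, or $m\le p$ and $\sum d_i\le1$.*

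*Proof of Lemma 1.* We attach variables to the sites of $\mathbb Z^2$ and interpolate. To the moments (7), different sites will appear independent. In fact, adjacent sites will be forced to use the same covariates.

*First step: active sites.* Let $J=16p$, and call two sites adjacent if their maximum-norm distance is one. We construct a random set of *active* sites with two properties:

- any $J$ sites are active independently, with a common probability $\kappa>0$;
- every connected cluster of active sites has at most $J$ elements.

Limited independence is known to allow such control of clusters (Benjamini et al., 2012).

Fix an integer $\ell\ge J$. Consider the four partitions of $\mathbb Z^2$ into blocks of side $2\ell$ with offsets in $\{0,\ell\}^2$. Independently in every block of every partition, pick a subset $S$ with probability

$$\sum_{S'\supseteq S,\ |S'|\le J}(-1)^{|S'|-|S|}q^{|S'|},$$

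where $S'$ ranges over subsets of the block. This number is zero for $|S|>J$ and is $q^{|S|}\{1+O(q)\}$ otherwise, so it is nonnegative for small $q>0$. By Möbius inversion these numbers sum to one, and any given $j\le J$ sites of the block are all picked with probability $q^j$.

Declare a site active if it is picked in all four partitions. The first property holds with $\kappa=q^4$. Any connected set of $J+1$ sites lies in a single block of some partition, which gives the second property.

The squares $c+[-2,2]^2$ around active sites $c$ cover a fraction $O(J/\ell^2)$ of any square of side at least $2\ell$. We choose $\ell$, before $q$, so that this fraction is at most $\eta$.

*Second step: target moments at one site.* Each site will carry vectors $G\in[1-\eta/16,1]^{p+1}$ and $b=(b_0,\dots,b_{p-1})\in[-1,1]^p$. Write $\nu_a=\sum_{j<p}b_ju_a^j$. Let $\pi$ be the law under which $G,b_0,\dots,b_{k-1}$ are independent and uniform and $b_j=0$ for $j\ge k$.

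A *site monomial* is a formal monomial

$$\Phi(G,\nu)=\prod_aG_a^{g_a}\nu_a^{e_a},\qquad\sum_ag_a\le p,\quad\sum_ae_a\le d,\quad e_a=0\text{ whenever }g_a=0.$$

Their span is invariant under the substitution $S_t$ that replaces each $\nu_a$ by $\nu_a+tu_a^p$. Define a linear functional $\Lambda_t$ on this span by

$$\kappa\Lambda_t\Phi+(1-\kappa)\Phi(\mathbf 1,0)=\kappa\,\mathrm E_\pi S_{-t}\Phi+(1-\kappa)(S_{-t}\Phi)(\mathbf 1,0). \tag{8}$$

Then $\Lambda_t$ is continuous in $t$ and $\Lambda_0=\mathrm E_\pi$. If $\Phi$ does not involve $\nu$, then $\Lambda_t\Phi=\mathrm E_\pi\Phi$ for all $t$.

*Third step: sparse laws on a cluster.* Call a finite product $\prod_c\Phi_c(G_c,\nu_c)$ of site monomials *admissible* if either

- its $G$ factors involve at most $k$ different levels in total, or
- they involve at most $p$ different levels, and the total degree in $\nu$ is at most one.

Dropping a factor $\Phi_c$, or lowering an exponent of $\nu$, preserves admissibility.

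Let $K$ be a set of at most $J$ sites. Let $\mathcal B_K$ consist of the arrays $(b_c)_{c\in K}$ with entries in $[-1,1]$ for which at most $k-1$ indices $j\ge1$ satisfy $b_{cj}\ne0$ for some $c$. Call a law of $(G_c,b_c)_{c\in K}$ *feasible* if the $G_c$ are independent and uniform and $(b_c)\in\mathcal B_K$. We claim that for all small $t$ there is a feasible law $\pi_{K,t}$ with

$$\mathrm E_{\pi_{K,t}}\prod_{c\in K}\Phi_c=\prod_{c\in K}\Lambda_t\Phi_c\quad\text{for every admissible product.} \tag{9}$$

Products that do not involve $\nu$ satisfy (9) under every feasible law. There are finitely many other admissible products, and their vectors of expectations under feasible laws form a convex set. The feasible law $\pi^{\otimes K}$ satisfies (9) at $t=0$. By continuity of $\Lambda_t$, it suffices to show that its vector is an interior point of this set.

Suppose it is not. Then some nontrivial linear combination $P(G,b)$ of these products has its expectation maximized, among feasible laws, by $\pi^{\otimes K}$. It follows that

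$$P(G,b)\ge P(G,b^*)\quad\text{for all }b^*\in\mathcal B_K\text{ and all }(G,b)\in\operatorname{supp}\pi^{\otimes K}.$$

Indeed, otherwise the inequality would fail for some $b^*$ on an event of positive probability, and replacing $b$ by $b^*$ on that event would increase the expectation. Since $P(G,0)=0$, we conclude that $P=0$ on the support of $\pi^{\otimes K}$ and that $P(G,\cdot)\le0$ on $\mathcal B_K$.

Write $P=\sum_gG^gP_g(\nu)$, summing over distinct monomials $G^g$. The polynomial $P_g$ involves only those $\nu_{ca}$ whose level $a$ occurs in $G^g$. Since $G$ ranges over a cube, each $P_g$ vanishes on the support of $\pi^{\otimes K}$.

Suppose that at most $k$ levels occur in $G^g$. The Vandermonde map from $(b_{c0},\dots,b_{c,k-1})$ to the corresponding $\nu_{ca}$ is then onto for every $c$. So $P_g$ vanishes on an open set and is the zero polynomial.

All the remaining $P_g$ are linear forms, so $P(G,\cdot)$ is linear. It is nonpositive on $\mathcal B_K$, which contains both signs of every coordinate vector because $k\ge2$. Hence $P(G,b)=0$ for all arrays $b$, sparse or not, and the same is true of each $P_g$. At most $p$ levels occur in $G^g$, so the Vandermonde map from $(b_{c0},\dots,b_{c,p-1})$ is onto, and again $P_g=0$.

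This contradiction proves the claim. The claim depends on $K$ only through $|K|\le J$, so one interval $0\le t\le\tau$ serves for all $K$.

*Fourth step: the fields.* Given the active sites, draw the variables of each cluster $K$ from $\pi_{K,t}$, independently across clusters. Put $(G_c,b_c)=(\mathbf 1,0)$ at inactive sites.

Let $\psi_c$ be the bilinear hat function supported on $c+[-1,1]^2$, so that $\sum_c\psi_c=1$. Let $\chi_c:\mathbb R^2\to[0,1]$ be continuous, equal to one on $c+[-1,1]^2$, and zero outside $c+(-2,2)^2$. Define

$$W_a=\prod_c(1-\chi_c+\chi_cG_{ca}),\qquad B_j=\sum_c\psi_cb_{cj}\quad(j<p),\qquad B_p=t.$$

At most 16 of the $\chi_c$ are nonzero at a point. Together with feasibility, this gives property 1. Active sites whose hat functions are nonzero at a common point belong to one cluster, which gives the sparsity in property 2. The bounds there are immediate, and property 3 follows from the choice of $\ell$.

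For property 4, generate the variables of each cluster from an independent uniform variable attached to its lexicographically first site. The fields at a point then depend only on independent choices made within a bounded distance.

It remains to check property 5. For an admissible product over at most $J$ sites, condition on the active set and apply (9) in each cluster. Averaging over the active set, using the independence of any $J$ sites, gives

$$\mathrm E\prod_c\Phi_c=\prod_c\{\kappa\Lambda_t\Phi_c+(1-\kappa)\Phi_c(\mathbf 1,0)\}.$$

Lowering exponents of $\nu$ preserves admissibility, so by multilinearity the identity also holds with $S_t\Phi_c$ in place of $\Phi_c$. By (8),

$$\mathrm E\prod_cS_t\Phi_c=\prod_c\{\kappa\,\mathrm E_\pi\Phi_c+(1-\kappa)\Phi_c(\mathbf 1,0)\}, \tag{10}$$

which is free of $t$.

Now expand (7), using $v_a'B=\sum_c\psi_c(\nu_{ca}+tu_a^p)$. At most $16m\le J$ sites occur. Whenever $\psi_c(\xi_i)\ne0$ we have $\chi_c(\xi_i)=1$, so each factor $\nu_{ca_i}+tu_{a_i}^p$ comes with the factor $G_{ca_i}$. Thus (7) is a linear combination of expressions (10), with coefficients free of $t$. This proves the lemma. $\square$

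*Perturbing a square.* Fix $\eta$ and apply Lemma 1 with $d=\lceil1/r^*\rceil$. From now on,

$$\delta=c_0n^{-r^*},\qquad H=\delta^{1/2},\qquad h=\delta^{1/\alpha},\qquad 0<c_0\le1.$$

Take smooth functions $\phi,\bar\phi$ with values in $[0,1]$ and compact support in $(0,1)^2$. Require $\phi=1$ on $[\eta,1-\eta]^2$ and $\bar\phi=1$ on the support of $\phi$. For a square $R$ of side $H$, let $\phi_R$ and $\bar\phi_R$ be their rescalings to $R$.

Call $(F,\beta)$ *blank* at $s$ if $F(s)=\mathbf 1$ and all nuisance surfaces vanish at $s$. If $(F^0,\beta^0)$ is blank on $R\cap D$, draw $(W,B)$ from $\Pi_t$ and set

$$F(s)=F^0(s)-\bar\phi_R(s)\{\mathbf 1-W(s/h)\},\qquad\beta(s)=\beta^0(s)+\gamma\delta\,\phi_R(s)B(s/h). \tag{11}$$

This operation preserves (C.4) and the range $[1/2,1]$ of the weights, and it changes each weight by at most $\eta$.

The change in $\beta_p$ has $C^2$ norm at most $C\gamma\delta H^{-2}=C\gamma$. The change in a nuisance surface is bounded by $\gamma\delta$ and has Lipschitz constant at most $C\gamma\delta/h$. Its Hölder norm is therefore at most $C\gamma\delta h^{-\alpha}=C\gamma$. The same bounds hold when several squares with disjoint interiors are perturbed at once. Fix $\gamma=\gamma(\eta)>0$ so that all these norms are at most $\eta$.

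Let $\bar P_t$ denote the law of the sample under (11), averaged over $\Pi_t$.

**Lemma 2.** *There is $c_0=c_0(\eta)$ such that, for all large $n$, the total variation distance between $\bar P_t$ and $\bar P_0$ is at most $\eta$, uniformly in $t\in[0,\tau]$, $R$ and $(F^0,\beta^0)$.*

*Proof of Lemma 2.* We use a standard bound for Gaussian mixtures (compare Cai and Low, 2011). Suppose that two laws for $\omega$ on the ball $\|\omega\|\le\Delta$ have equal moments up to order $e$. Then the squared Hellinger distance between the corresponding mixtures of $\mathcal N(\omega,I)$ satisfies

$$\mathcal H^2\le C_e\Delta^{2e+2} \tag{12}$$

in any dimension.

For $\Delta\ge1$ this is trivial, and for $e=0$ it follows from convexity. Otherwise subtract the common mean, so that $\|\omega\|\le2\Delta$. By Jensen's inequality, both mixture densities relative to $\mathcal N(0,I)$ are at least $\exp(-2\Delta^2)$. Their squared $L^2$ distance under $\mathcal N(0,I)$ is

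$$\sum_{j>e}\frac{\|\mathrm E_1\omega^{\otimes j}-\mathrm E_2\omega^{\otimes j}\|^2}{j!}\le4\sum_{j>e}\frac{(2\Delta)^{2j}}{j!}.$$

These two facts bound the chi-squared divergence and give (12).

Next we enlarge the experiment. Draw $3n$ independent uniform pairs $(s_i,a_i)$, keep each with probability $F_{a_i}(s_i)$, and generate responses for the kept pairs. Reveal all the pairs, the kept set, and these responses. Fewer than $n$ pairs are kept with probability at most $e^{-n/6}$. Otherwise, given the parameter, the first $n$ kept observations form a sample from (1). So it suffices to compare the enlarged experiments.

Condition on the pairs, whose law is free of $t$. Subtract $v_{a_i}'\beta^0(s_i)$ from each response and divide by $\sigma$. Points outside $R$ carry no information. Join two points of $R$ if their distance is at most $Lh$. By property 4, the data from different connected components are independent.

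Consider a component with $m$ points, and write $F_i=F_{a_i}(s_i)$. By property 1, the law of its kept set $I$ is free of $t$. Given $I$, the responses follow a Gaussian mixture with means

$$\omega_i=\sigma^{-1}\gamma\delta\,\phi_R(s_i)\,v_{a_i}'B(s_i/h),\qquad\|\omega\|^2\le Cm\delta^2.$$

The conditional moments of $\omega$ are

$$\frac1{\Pr(I)}\,\mathrm E_{\Pi_t}\Big[\prod_{i\in I}F_i\,\omega_i^{d_i}\prod_{i\notin I}(1-F_i)\Big].$$

Each $F_i$ is an affine function of $W_{a_i}(s_i/h)$, and equals it whenever $\phi_R(s_i)\ne0$. Hence these moments are linear combinations of moments (7) with at most $m$ points. They are free of $t$ up to order $d$ if $m\le k$, and up to order one if $m\le p$. By (12), the component contributes a squared Hellinger distance of at most

$$Cm\delta^{2d+2}\quad(m\le k),\qquad Cm\delta^4\quad(k<m\le p),\qquad Cm\delta^2\quad(m>p).$$

A point in a component of size greater than $j$ has $j$ other points within distance $jLh$. For $j\le p$, the expected number of such points in $R$ is at most $CnH^2(nh^2)^j$. Squared Hellinger distance is subadditive over independent components, so for the enlarged experiments

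$$
\begin{aligned}
\mathcal H^2&\le CnH^2\{\delta^{2d+2}+\delta^4(nh^2)^k+\delta^2(nh^2)^p\}\\
&=C\{n\delta^{2d+3}+n^{k+1}\delta^{5+2k/\alpha}+n^{p+1}\delta^{3+2p/\alpha}\}.
\end{aligned}
$$

By (2) and the choice of $d$, each term in the last braces is at most $c_0$. The constant $C$ depends on $\eta$ but not on $c_0$. Since total variation distance is at most $\mathcal H$, a small $c_0$ proves the lemma. $\square$

*Conclusion of the lower bound.* Take $\eta=1/4$, $(F^0,\beta^0)=(\mathbf 1,0)$, and $R$ centered at $s$. Every model (11) lies in $\Theta_k$ and has $\beta_p(s)=\gamma\delta t$. By Lemma 2, every $T$ errs by at least $\gamma\delta\tau/2$ with probability at least $3/8$ under one of $\bar P_0$ and $\bar P_\tau$. This proves the theorem. $\square$

### 1.2. Selection

Consistent selection at a fixed model survives at every smoothness. The signal strength needed for uniformly reliable selection depends on whether an oracle is available.

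**Theorem 1.2.** *Let $2\le k\le p$ and $0<\alpha\le2/3$.*

*(a) There is a rule that, for every $\theta\in\Theta_p$ and $s\in D$, selects exactly $\{j:\beta_j(s)\ne0\}$ with probability tending to one.*

*(b) Fix $s$ and test $\beta_p(s)=0$ against $|\beta_p(s)|\ge\Delta_n$ within $\Theta_k$. The sum of the two maximal error probabilities can be made to vanish by an oracle if $n^{r_k}\Delta_n\to\infty$, and without an oracle if $n^{r_p}\Delta_n\to\infty$. If $n^{r^*}\Delta_n\to0$, its limit inferior is at least one for every sequence of tests based on the data alone.*

*Proof.* Both positive statements come from thresholding.

For (a), divide $D$ into $\lceil n^{1/4}\rceil^2$ equal squares, and let $\bar\beta$ be the ordinary least squares fit within each. By exponential tail bounds and a union bound, with probability tending to one every square contains at least $cn^{1/2}$ points and has an average Gram matrix with eigenvalues at least $\lambda_0/2$. By (C.3) and the Gaussian tail bound,

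$$\sup_{s\in D}\|\bar\beta(s)-\beta(s)\|=O_p\big(n^{-\alpha/4}+n^{-1/4}\sqrt{\log n}\big). \tag{13}$$

Selecting $j$ when $|\bar\beta_j(s)|>1/\log n$ proves (a).

For (b), reject when $|\hat\beta^{(m)}(s)|>\Delta_n/2$, with $m=k$ or $m=p$, and apply Theorem 1.1. For the converse, use the priors from the end of that proof with an arbitrary $\eta\le1/4$. For $t=0$ we have $\beta_p\equiv0$. For $t=\tau$ we have $\beta_p(s)=\gamma\tau c_0n^{-r^*}$, which eventually exceeds $\Delta_n$. By Lemma 2 the sum of the errors is then at least $1-\eta$. $\square$

### 1.3. Oracle property

The oracle property concerns a fixed model, so a minimax bound alone does not rule it out. Part (a) below does, on nearly the whole domain. Part (b) shows that the obstruction disappears when the same covariates are excluded everywhere.

For a jointly measurable estimator $T_n(s)$ and $r>0$, let

$$\mathcal E_n(\theta)=\int_DP_\theta\{|T_n(s)-\beta_p(s)|>n^{-r}\}\,ds.$$

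This is the expected fraction of the domain on which the error exceeds $n^{-r}$.

**Theorem 1.3.** *Let $2\le k<p$ and $0<\alpha<2/3$.*

*(a) Let $r^*<r<r_k$ and $0<\epsilon<1/2$. For the oracle estimator $\hat\beta^{(k)}$, $\mathcal E_n(\theta)\to0$ uniformly over $\Theta_k$. For every sequence $T_n$ based on the data alone, there is a $\theta\in\Theta_k$, not depending on $n$, such that*

$$\limsup_{n\to\infty}\mathcal E_n(\theta)\ge1-\epsilon.$$

*In this model $f$ and $\Psi$ are continuous and $\beta_p>0$ throughout $D$.*

*(b) There is an estimator based on the data alone whose error is $O_p(n^{-r_k})$ at every $s$, for every $\theta\in\Theta_k$ in which at most $k-1$ nuisance slopes are not identically zero.*

*Proof.* The statement about the oracle follows from Theorem 1.1 and Markov's inequality. To defeat $T_n$, we perturb almost all of the blank region at a sequence of ever finer scales. By property 3 of Lemma 1, each stage uses up little of that region. Superposing scales is a standard route to lower bounds at a fixed parameter (Györfi et al., 2002, Chapter 3).

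We work in the submodel $\theta=(F,\beta)$. Distance is measured by the maximum of the uniform norms of the weights and the norms in (C.3). For fixed $n$, $\mathcal E_n$ is lower semicontinuous. Indeed, convergence of parameters gives convergence of the sample laws in total variation and uniform convergence of $\beta_p$, and Fatou's lemma applies to the strict inequality.

*One stage.* Suppose that $\theta$ satisfies (C.4) and is blank on an open set $U\subset D$ of area $|U|$. Let $0<\eta\le1/4$. We claim that for every large $n$ there is a $\theta'$ that is within distance $\eta$ of $\theta$, satisfies (C.4), and is blank on an open set $U'$, with

$$|U'|\ge|U|-\eta,\qquad\mathcal E_n(\theta')>|U|-8\eta. \tag{14}$$

Take a grid of mesh $H$. For large $n$, its closed squares contained in $U$ have total area at least $|U|-\eta$. Perturb these squares independently as in (11). In each, draw $t$ uniformly from $\{\tau/M,2\tau/M,\dots,\tau\}$, where $M=\lceil1/\eta\rceil$.

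Every outcome $\theta'$ is within distance $\eta$ of $\theta$ and satisfies (C.4). Since $H/h\to\infty$, property 3 shows that it is blank on an open set of area at least $|U|-\eta$.

Let $s$ lie in one of these squares $R$, with $\phi_R(s)=1$, and condition on the perturbations of all the other squares. The $M$ possible values of $\beta_p(s)$ are spaced $\gamma\delta\tau/M$ apart. Because $r>r^*$, this spacing exceeds $2n^{-r}$ for large $n$. The $M$ events that $T_n(s)$ is within $n^{-r}$ of one of these values are then disjoint. Comparing each $\bar P_t$ with $\bar P_0$ by Lemma 2, the probability that $T_n(s)$ is within $n^{-r}$ of the true value is at most $1/M+\eta\le2\eta$.

The set where $\phi_R=1$ fills at least a fraction $1-4\eta$ of $R$. Hence the mean of $\mathcal E_n(\theta')$ is at least

$$(|U|-\eta)(1-4\eta)(1-2\eta)\ge|U|-7\eta,$$

and some outcome satisfies (14).

*Iteration.* Start from the model $\theta_0$ with $F=\mathbf 1$, $\beta_p\equiv1/2$ and all other surfaces zero. Put $U_0=(0,1)^2$ and $\eta_1=\epsilon/2$. At stage $j$, apply (14) to $(\theta_{j-1},U_{j-1},\eta_j)$ at a sufficiently large sample size $n_j$, larger than all earlier ones, to obtain $(\theta_j,U_j)$.

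By lower semicontinuity, we can then choose $0<\eta_{j+1}\le\eta_j/2$ so small that

$$\mathcal E_{n_j}(\theta)>|U_{j-1}|-8\eta_j$$

for every $\theta$ within distance $2\eta_{j+1}$ of $\theta_j$.

The $\theta_j$ converge to a model $\theta$ that lies within $2\eta_{j+1}$ of $\theta_j$ for every $j\ge0$. In particular it is within $\epsilon$ of $\theta_0$, so (C.3) holds and $\beta_p>0$. Continuity and the range of the weights pass to the limit, as does (C.4). Finally, $|U_j|\ge1-\epsilon$ for all $j$. Thus $\mathcal E_{n_j}(\theta)>1-\epsilon-8\eta_j$, which proves (a).

*Global sparsity.* By (13), the set of $j\in\{1,\dots,p-1\}$ with $\sup_s|\bar\beta_j(s)|>1/\log n$ equals the set of nuisance slopes that are not identically zero, with probability tending to one. Add the intercept, adjust the set to size $k$ by a fixed rule that keeps all its elements when possible, and use it for every $A_Q$ in (4). On the event of correct selection this is $\hat\beta^{(k)}$ for a valid nonrandom choice of $A_Q$. Theorem 1.1 gives (b). $\square$

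## 2. References

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Benjamini, I., O. Gurel-Gurevich, and R. Peled (2012). On K-wise independent distributions and Boolean functions. arXiv:1201.3261.

Bradic, J., V. Chernozhukov, W. K. Newey, and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Brooks, W. (n.d.). Local variable selection and parameter estimation of spatially varying coefficient regression models. Manuscript.

Brooks, W., J. Zhu, and Z. Lu (2014). Local adaptive grouped regularization and its oracle properties for varying coefficient regression. arXiv:1411.5725.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics 39*, 1012–1041.

Dobriban, E., R. Mukherjee, J. M. Robins, and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. arXiv:2609.08783.

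Gao, Z. and Y. Han (2020). Minimax optimal nonparametric estimation of heterogeneous treatment effects. arXiv:2002.06471.

Györfi, L., M. Kohler, A. Krzyżak, and H. Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer, New York.

Hou, Y. and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. *Annals of Statistics 11*, 286–295.

Kennedy, E. H., S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics 52*, 793–816.

Leeb, H. and B. M. Pötscher (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics 142*, 201–211.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics 8*, 1348–1360.
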